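# von Mises Formula with Inexact Evaluations: the Precision and Query Cost of Efficient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated semiparametric inference replaces the analytic influence function (IF) of a functional $\theta$ by numerical derivatives, which can be badly conditioned. We determine, up to logarithmic factors, the minimax error of estimating $\theta(P)$ from $n$ observations and $q\ge\log^3n$ calls to a fixed routine that evaluates $\theta$ with error at most $\eta$. The density is $\beta$-Hölder on $[0,1]^d$ with $\beta>d/4$, and is bounded above and below. The functional is analytic, and its IF is only known to be square integrable.

For $\beta>d/2$, accuracy $o(n^{-1/2})$ is enough for efficient estimation. For $d/4<\beta<d/2$ and $\eta\ll n^{-1/2}$ there are three regimes, governed by $N=n^{d/(2\beta)}$. Polylogarithmically many calls suffice if $\eta\ll\sqrt n/N$. About $\eta^2N^2/n$ calls are necessary and sufficient if $\sqrt n/N\ll\eta\ll N^{-1/2}$. Beyond that, $\log q$ must be about $\eta^2N$. The middle regime is attained by a new estimator that hides the sample among synthetic points, so that systematic errors of the routine average out.

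## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a distribution $P$ with density $f$ on $[0,1]^d$, and let $\theta(f)$ be a scalar functional. An estimator is efficient when its error is, to first order, the sample mean of the *influence function (IF)* of $\theta$. The usual constructions of such estimators need a formula for the IF. Automated methods instead differentiate numerically a routine that evaluates $\theta$.

Such a routine is rarely exact. It involves quadrature, rounding, or a solver stopped at a tolerance, and its errors need not have mean zero; see [DFS12] for their effect in structural econometrics. An error of order $n^{-1/2}$ cannot be neglected. We ask how much smaller it must be, and whether additional calls can make up for a lack of precision.

**Example 1.1.** For $\theta(f)=\int T(x,f(x))\,dx$, the IF is $\partial_yT(x,f(x))$ minus its mean. The choice $T=-y\log y$ gives the entropy. For $T=w(x)y/(1+y)$, the IF is as rough as the weight $w$, which a black-box method does not see.

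Here is the difficulty. The one-step estimator differentiates $\theta$ at a pilot density in the direction of the empirical measure, smoothed over $N$ cells. Let $f$ be $\beta$-Hölder and put $s:=\beta/d$. For a rough IF the smoothing bias is $N^{-s}$, so one needs $N\approx n^{1/(2s)}$.

If $s<1/2$, there are more cells than observations, and the direction consists of spikes of height $N/n$. A step that keeps the density bounded has size $n/N$, so an evaluation error $\eta$ is multiplied by $N/n$. This calls for $\eta\ll\sqrt n/N$. We show that part of this loss can be removed with polynomially many calls and that the rest cannot.

**Prior works** Numerical IFs based on perturbations toward point masses were developed in [Fra+15; CLV19; JWZ22]. Carone, Luedtke and van der Laan warn that their step sizes may fall below machine precision [CLV19]. Motivated in part by this ill-conditioning, Mukhin [Muk25] differentiates along an orthonormal basis of the tangent space, and proves consistency given exact derivatives. Automatic differentiation [Agr+24; Lue25] needs more than evaluations of $\theta$.

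For known functionals, the threshold $\beta>d/4$ and the estimators that reach it come from [BR88; BM95; Lau96; Rob+08]. General smooth functionals are treated in [KL23; CK26], with exact values or derivatives. To our knowledge, no lower bound on the precision needed for efficient estimation was available.

Several of our tools have precedents.

- The extrapolation in sample size is the generalized jackknife [SGO71; JH20].
- The role of $N^{-1/2}$ in recovering a vector from inexact linear queries is known from database reconstruction [DN03], where Hadamard queries were used in [DY08].
- The factor $\sqrt{\log q}$ is the one in the approximation of balls by polytopes [BF88].
- Hiding a direction by concentration of measure gives lower bounds for optimization with erroneous oracles [SV15; RL16].
- Our use of synthetic points is reminiscent of program self-correction [BLR93] and of privacy amplification by shuffling [Bal+19].

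**Contribution** Consider bounded and positive Hölder densities with $s>1/4$, analytic functionals, and a routine whose error is an arbitrary fixed function bounded by $\eta$ (Assumption 2.1). For $q\ge\log^3n$ calls, Theorem 3.1 shows that the minimax error is, up to logarithms,

$$n^{-1/2}+\eta+\Big(\frac{\eta}{n\sqrt q}\Big)^{\frac s{1+s}}+\min\Big\{\Big(\frac\eta n\Big)^{\frac s{1+s}},\Big(\frac{\eta^2}{\log q}\Big)^{s}\Big\}.$$

Our estimator is efficient once the terms involving $\eta$ are below $n^{-1/2}$ by a logarithmic factor. For $1/4<s<1/2$ and $N=n^{1/(2s)}$, this gives the following table. Here $\ll$ means smaller by a power of $n$, and $\approx$ ignores factors $n^{o(1)}$.

| Accuracy of the routine | Calls needed for efficiency |
|---|---|
| $\eta\ll\sqrt n/N$ | $\log^3n$ suffice |
| $\sqrt n/N\ll\eta\ll N^{-1/2}$ | $q\approx\eta^2N^2/n$ |
| $N^{-1/2}\ll\eta\ll n^{-1/2}$ | $\log q\approx\eta^2N$ |

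In the last row the routine determines $\theta(f)$ accurately enough, but this information is out of reach of polynomially many calls. On the positive side, for every $s>1/4$, accuracy $n^{-3/2}$ suffices with $\log^3n$ calls, and accuracy $n^{-1}$ suffices with $n$ calls.

We also show that, without smoothness of $f$, no finite precision improves on the plug-in rate in the worst case over $\theta$ (Corollary 3.4).

**Paper organization** Section 2 sets up inexact evaluations and examines the spectral formula of [Muk25] under them. Section 3 states the minimax rate and gives the lower bound. Section 4 constructs the estimator. Deferred proofs are in the Appendix.

**Notation** The norms $\|\cdot\|_2,\|\cdot\|_\infty$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. We write $\|Y\|_{\rm rms}:=(EY^2)^{1/2}$ and $\ell:=\log n$, and $P_n$ is the empirical measure. Constants in $\lesssim$ depend only on the fixed parameters of the classes.

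## 2 von Mises formula with inexact evaluations

**Assumption 2.1 [model and oracle].** *Fix $\beta>d/4$, $L\ge1$ and $M\ge2$.*

*(i) The density belongs to the class $\mathcal F$ of densities on $[0,1]^d$ with $1/2\le f\le2$ and $\beta$-Hölder norm at most $M$.*

*(ii) The functional belongs to the following class $\Theta$. It is defined on all densities. On $\mathcal U:=\{g:1/4<\inf g\le\sup g<4\}$ it is infinitely differentiable in the supremum norm along directions of integral zero, with $|\theta(g)|\le L$, $|D\theta_g[h]|\le L\|h\|_2$ and*

$$|D^k\theta_g[h_1,\dots,h_k]|\le L^kk!\,\|h_1\|_2\|h_2\|_2\prod_{i=3}^k\|h_i\|_\infty,\qquad k\ge2.\tag{2.1}$$

*(iii) The oracle is a Borel map $\tilde\theta$ on the densities, equipped with the $L^1$ metric, such that $|\tilde\theta-\theta|\le\eta$. It may depend on $\theta$, $f$ and $n$, but not on the sample or on the random seed of the procedure.*

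The functionals of Example 1.1, with $w$ bounded, satisfy (ii) for a suitable $L$. Write $D\theta_g[h]=\langle\psi_g,h\rangle$ with $\int\psi_g=0$. The IF at $P$ is $\psi_f-P\psi_f$, and (2.1) gives

$$\|\psi_g-\psi_{g'}\|_2\le2L^2\|g-g'\|_2,\qquad g,g'\in\mathcal U.\tag{2.2}$$

A *procedure* knows the classes and $\eta$. It sees the sample, may randomize, and makes at most $q$ adaptive calls to $\tilde\theta$ at arbitrary densities. It has no other access to $\theta$.

Call a density *admissible* if it takes values in $[3/8,3]$.

**Lemma 2.2 [numerical pathwise derivative].** *Let $g$ be admissible, $\int u=0$, $\|u\|_\infty\le\Lambda$ and $k\ge1$. With $\Delta:=1/(10Lk\Lambda)$, define*

$$\partial(g,u):=\frac1\Delta\sum_{i=1}^kw_i\big[\tilde\theta(g+i\Delta u)-\tilde\theta(g-i\Delta u)\big],\qquad w_i:=\frac{(-1)^{i+1}(k!)^2}{i\,(k-i)!\,(k+i)!}.$$

*This costs $2k$ calls, is odd in $u$ for fixed $\Lambda$, and satisfies*

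$$|\partial(g,u)-D\theta_g[u]|\le\kappa\Lambda,\qquad\kappa:=20Lk^2(\eta+100^{-k}).$$

*Proof.* The $w_i$ are the weights of the central difference that is exact for polynomials of degree $2k$, and $|w_i|\le1$. All nodes lie in $\mathcal U$. By (2.1), each answer is within $\eta+10^{-2k-1}$ of the Taylor polynomial of degree $2k$ of $t\mapsto\theta(g+tu)$. Sum these errors. □

The error is proportional to the *supremum* norm of the direction. This favors bounded orthonormal directions, in keeping with the proposal of [Muk25]. For recovering the whole IF, such directions are nearly optimal.

**Proposition 2.3 [conditioning of the spectral formula].** *Let $P$ be uniform, $\gamma>0$, $t:=\gamma/d$ and $0<\eta\le1/2$. Consider those $\theta\in\Theta$ whose IF at $P$ has $\gamma$-Hölder norm at most $1$.*

*There is a uniformly bounded orthonormal system $(e_j)$ of size $O(\eta^{-2/(1+2t)})$ such that $\sum_j\partial(1,e_j)e_j$ recovers the IF with $L^2$ error $\lesssim\eta^{2t/(1+2t)}\log^2(1/\eta)$. Every procedure with $q\ge2$ calls has worst-case root mean square $L^2$ error $\gtrsim(\eta^2/\log q)^{t/(1+2t)}$.*

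The proof is in Appendix A.2. Estimating $\theta(f)$ is a different problem, because the sample indicates which directions matter.

## 3 The cost of efficiency

### 3.1 Minimax rate

Let $R(n,q,\eta)$ be the infimum over procedures of the supremum of $\|\hat\theta-\theta(f)\|_{\rm rms}$ over $f\in\mathcal F$, $\theta\in\Theta$ and oracles. Put

$$\rho:=\Big(\frac{\eta}{n\sqrt q}\Big)^{\frac s{1+s}}+\min\Big\{\Big(\frac\eta n\Big)^{\frac s{1+s}},\Big(\frac{\eta^2}{\log q}\Big)^{s}\Big\}.$$

**Theorem 3.1 [precision, calls and sample size].** *Under Assumption 2.1, for all sufficiently large $n$, all $q\ge\ell^3$ and all $0<\eta\le1$,*

$$n^{-1/2}+\eta+\rho\ \lesssim\ R(n,q,\eta)\ \lesssim\ n^{-1/2}+\ell^5(\eta+\rho).\tag{3.1}$$

*The lower bound holds for every $q\ge2$. The procedure attaining the upper bound satisfies, for each fixed $\theta\in\Theta$ and uniformly over $f\in\mathcal F$ and oracles,*

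$$\big\|\hat\theta-\theta(f)-(P_n-P)\psi_f\big\|_{\rm rms}\lesssim\ell^5(\eta+\rho)+o(n^{-1/2}).\tag{3.2}$$

*If $s>1/2$, then $\ell^5(\eta+\rho)$ can be replaced by $\eta$ in both displays, and a bounded number of calls is enough.*

We call a procedure *efficient* if the left side of (3.2) is $o(n^{-1/2})$ in this sense. Comparing each term of $\rho$ with $n^{-1/2}$ gives the three regimes.

**Corollary 3.2 [three regimes].** *Under Assumption 2.1, let $1/4<s<1/2$, $\eta=n^{-a}$ and $\epsilon>0$.*

1. *If $a>\frac1{2s}-\frac12$, an efficient procedure exists with $\ell^3$ calls.*
2. *If $\frac1{4s}<a<\frac1{2s}-\frac12$, put $b:=\frac1s-1-2a$. An efficient procedure exists with $n^{b+\epsilon}$ calls. With $n^{b-\epsilon}$ calls, $\sqrt nR\to\infty$.*
3. *If $\frac12<a<\frac1{4s}$, put $b:=\frac1{2s}-2a$. An efficient procedure exists with $\exp(n^{b+\epsilon})$ calls. With $\exp(n^{b-\epsilon})$ calls, $\sqrt nR\to\infty$.*

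For instance, let $s=1/3$. Accuracy $n^{-0.8}$ costs about $n^{0.4}$ calls, whereas accuracy $n^{-0.7}$ costs about $\exp(n^{0.1})$.

### 3.2 Lower bound

Fix a nonzero smooth function $\chi$, compactly supported in $(0,1)^d$, with $\int\chi=0$ and $|\chi|\le1$. Divide $[0,1]^d$ into $N$ equal cubes $c$. Let $\chi_c$ be the copy of $\chi$ on $c$, with the same amplitude. For $\sigma\in\{\pm1\}^N$ and $0\le\delta\le1/2$, define

$$\chi_\sigma:=\sum_c\sigma_c\chi_c,\qquad f_\sigma:=1+\delta\chi_\sigma,\qquad\theta_\sigma(g):=\int\chi_\sigma\,\frac g{1+g}.$$

The $k$th derivative of $y/(1+y)$ is bounded by $k!$ on $[0,\infty)$, so $\theta_\sigma\in\Theta$. The first derivative is at least $4/25$ on $[1/2,3/2]$, so

$$-\theta_{-\sigma}(f_\sigma)=\theta_\sigma(f_\sigma)\ge\tfrac4{25}\|\chi\|_2^2\,\delta.\tag{3.3}$$

**Lemma 3.3 [hidden signs].** *Draw $\sigma$ and a sign $\zeta$ uniformly and independently. Let the density be $f_\sigma$ and the functional be $\theta_{\zeta\sigma}$. Let $\eta>0$, and suppose that one of the following holds:*

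*(a) $N\ge51\sqrt q\,n\delta/\eta$;*

*(b) $N\ge4n\delta/\eta$ and $N\ge8\log(8q)/\eta^2$.*

*Then there is a random choice of oracle for which every procedure with $q$ calls misidentifies $\zeta$ with probability at least $1/8$. Under (b), with probability at least $3/4$ all answers are zero for both values of $\zeta$.*

The sample reveals so little about $\sigma$ that it can steer a call toward a signal of size only $n\delta/N$. Under (a), this signal is lost in noise. Under (b), the oracle rounds it to zero, together with all chance correlations. The proof is in Appendix A.1.

*Proof of the lower bound in (3.1).* Take $\delta=c_0N^{-s}$, with $c_0\le1/2$ so small that every $f_\sigma$ lies in $\mathcal F$. By (3.3), an estimate within a small multiple of $\delta$ of the target identifies $\zeta$. Hence $R\gtrsim N^{-s}$ under either condition of Lemma 3.3. The smallest $d$th powers $N$ that satisfy (a) and (b) give the two summands of $\rho$.

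The constant functionals $\pm\eta$ share the zero oracle, so $R\ge\eta$. Finally, Le Cam's two-point bound for $\theta(g)=\int\chi g$ and $f=1\pm c_0n^{-1/2}\chi$ gives $R\gtrsim n^{-1/2}$. □

Debiased machine learning [Che+18] is valued because it needs an accurate pilot but no smoothness [BKW23]. This property does not survive black-box automation.

**Corollary 3.4 [no debiasing without smoothness].** *Replace $\mathcal F$ by the densities with $\|f-1\|_\infty\le\delta$, where $\delta\le1/2$. For every $n$, every finite $q$ and every $\eta>0$, the minimax error over $\Theta$ is $\gtrsim\delta$.*

*Proof.* Use (3.3) and Lemma 3.3(b) with $N$ large enough. □

This is the order of the bias of the plug-in value $\theta(1)$. Given the IF at the pilot, the one-step estimator $\theta(1)+P_n\psi_1$ has error $\lesssim\delta^2+n^{-1/2}$.

## 4 The estimator

In this section we have two independent samples, each of size $n$. One is used for the low frequencies of $f$ and the other for the high frequencies.

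### 4.1 Multiscale basis and low frequencies

Let $V_j$ consist of the functions that are polynomials of degree less than $\beta$ on each of the $N_j:=2^{jd}$ dyadic cubes of level $j$. Let $\Pi_j$ be the $L^2$ projection on $V_j$, and put $Q_j:=\Pi_{j+1}-\Pi_j$. Then $\|f-\Pi_jf\|_\infty\lesssim N_j^{-s}$ on $\mathcal F$.

The range of $Q_j$ has an orthogonal basis $(\varphi_{c,i})$, indexed by the cubes $c$ of level $j$ and by $i\le K$ [Alp93]. Each $\varphi_{c,i}$ is supported in $c$, and

$$\|\varphi_{c,i}\|_2^2=1/N_j,\qquad\|\varphi_{c,i}\|_\infty\le C_0,\qquad N_j|\langle\varphi_{c,i},f\rangle|\lesssim N_j^{-s}.\tag{4.1}$$

The constants $K$ and $C_0$ do not depend on $j$.

Fix $\alpha\in(1/(4s),1)$, with $\alpha>1/(2s)$ if $s>1/2$. Choose $j_0$ with $N_{\rm lo}:=N_{j_0}\asymp n^\alpha$, and put $f_{\rm lo}:=\Pi_{j_0}f$. Fix an integer $p\ge2$ with $(1-\alpha)(p+1)>1$, and assume that $p!$ divides $n$.

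For each $i\le p$, split the first sample into $i$ equal groups. Let $\hat g_{ib}\in V_{j_0}$ be the projection density estimator from group $b$. For a map $G$ on admissible densities, define

$$\mathcal J[G]:=\sum_{i=1}^p(-1)^{i-1}\binom pi\frac1i\sum_{b=1}^iG(\hat g_{ib}),$$

where a term is set to zero if $\hat g_{ib}$ is not admissible. Write $\tau(g):=\|\psi_g-\Pi_{j_0}\psi_g\|_2$.

**Lemma 4.1 [jackknife].** *Let $\int h=0$ and $\|h\|_\infty\lesssim N_{\rm lo}^{-s}$, and put $F(g):=\theta(g)+D\theta_g[h]$. Uniformly in $\theta$, $f$ and $h$,*

$$\big\|\mathcal J[F]-F(f_{\rm lo})-(P_n-P)\psi_f\big\|_{\rm rms}\lesssim n^{-1/2}\big(\tau(f)+o(1)\big).$$

The proof is in Appendix B.1. From now on, $h:=f-f_{\rm lo}$. By (2.1),

$$F(f_{\rm lo})=\theta(f)+O(N_{\rm lo}^{-2s})=\theta(f)+o(n^{-1/2}).\tag{4.2}$$

It remains to estimate $D\theta_g[h]$ at a given admissible $g$ from the second sample. We do this one level at a time, for $j_0\le j<J$, where $N_J\le n^2$. Lemma 2.2 is used with $k=\lceil\ell\rceil$.

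### 4.2 Dilution

Repeating a call does not reduce a systematic error. We therefore randomize the call.

> **Main idea:** *Mix the observations with many synthetic points before forming the direction of differentiation. The linear term of $\theta$ still responds to every observation. The oracle's error is a bounded symmetric function of the pooled points, so its average can respond only weakly to any one of them.*

Fix a level $j$ and write $N:=N_j$. A *label* is a triple $z=(c,i,\varepsilon)$ with $\varepsilon=\pm1$. It represents the function $v(z):=\varepsilon\varphi_{c,i}$. Let $\nu$ be the uniform law on labels.

Convert an observation $X$ into a label $Z$ as follows. Take the cube $c$ containing $X$, draw $i$ uniformly, and draw $\varepsilon$ with mean $\varphi_{c,i}(X)/C_0$. These draws are independent across observations and levels.

Draw $m\le N$ synthetic labels $Y_1,\dots,Y_m$ from $\nu$, and set

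$$u:=\sum_{a=1}^nv(Z_a)+\sum_{a=1}^mv(Y_a).$$

Compute $\partial(g,u)$ with $\Lambda:=40C_0\ell\max(1,n/N)$, replacing it by zero if $\|u\|_\infty>\Lambda$. Repeat this $r$ times, with the same $Z_a$ and fresh $Y_a$. Define $\hat H_j$ as $KC_0N/n$ times the average of the $r$ results.

**Lemma 4.2 [dilution].** *Let $e$ be a symmetric function of $n+m$ labels, with $|e|\le\bar e$, that changes sign when all the signs $\varepsilon$ are flipped. Let the $Z_a$ be i.i.d. with a $\nu$-density $\pi\le4$ whose odd part in $\varepsilon$ is bounded by $\delta$. Then*

$$\big\|E[e(Z_{1:n},Y_{1:m})\mid Z_{1:n}]\big\|_{\rm rms}\le\bar e\,\frac{n\delta+2\sqrt n}{\sqrt{m+1}}.$$

*Proof.* Let $\Phi(z_1,\dots,z_n):=E\,e(z_{1:n},Y_{1:m})$. Fix $z_2,\dots,z_n$ and draw the first label from $\nu$. Then $e$ is a symmetric function of $m+1$ i.i.d. variables. Its centered conditional expectations given each of them are orthogonal projections, mutually orthogonal and of equal norm. Hence

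$$\operatorname{Var}_\nu\Phi(\cdot,z_2,\dots,z_n)\le\frac{\bar e^2}{m+1}.\tag{4.3}$$

Since $\pi\le4$, the Efron–Stein inequality [ES81] gives $\operatorname{Var}\Phi(Z_{1:n})\le4n\bar e^2/(m+1)$.

Let $\pi_0$ be the even part of $\pi$. Under $\pi_0^{\otimes n}$, the mean of $\Phi$ is zero by oddness. Replace $\pi_0$ by $\pi$ one coordinate at a time. By (4.3) and Cauchy–Schwarz, each replacement changes the mean by at most $\delta\bar e/\sqrt{m+1}$. □

**Lemma 4.3 [error of the diluted estimator].** *Put $\omega:=\ell\kappa$ and $\hat H:=\sum_{j_0\le j<J}\hat H_j$. Then*

$$\|\hat H-D\theta_g[h]\|_{\rm rms}\lesssim\frac{\tau(g)}{\sqrt n}+N_J^{-s}+\frac1n+\sum_jE_j.$$

*At a level with $m=0$ and $r=1$, one can take $E_j=\omega\max(1,N/n)$. At a level with $N>n$, one can take*

$$E_j=\frac{\sqrt m+\omega N}{n\sqrt r}+\frac{\omega N\,(N^{-s}+n^{-1/2})}{\sqrt{m+1}}.\tag{4.4}$$

The proof is in Appendix B.2. A larger $m$ reduces the effect of systematic errors and adds noise, and the repetitions average that noise away.

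### 4.3 Block Hadamard directions

With very many calls, it is better to estimate the IF itself.

**Lemma 4.4 [block Hadamard estimator].** *Let $B$ be a power of two and put $B_j:=\min(B,N_j)$. There is an estimator $\hat H$ that uses $O(\ell^2(2n^2)^B)$ calls and satisfies*

$$\|\hat H-D\theta_g[h]\|_{\rm rms}\lesssim\frac{\tau(g)}{\sqrt n}+N_J^{-s}+\kappa\sum_{j_0\le j<J}N_j^{-s}\sqrt{N_j/B_j}.$$

*Proof.* Fix $j$ and $i\le K$. Write $N:=N_j$ and $x_c:=\langle\psi_g,\varphi_{c,i}\rangle$. Split the cubes into $B_j$ equal blocks. Consider all sign vectors $\sigma$ that agree on each block, up to sign, with a row of a fixed Hadamard matrix of order $N/B_j$. There are $(2N/B_j)^{B_j}$ of them.

For each such $\sigma$, the derivative $\partial(g,\sum_c\sigma_c\varphi_{c,i})$ gives $x\cdot\sigma$ to within $C_0\kappa$. Let $\hat x$ be the vector of least Euclidean norm that is compatible with all these measurements. Then $|\hat x|_2\le|x|_2$.

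On each block, some row has inner product with $y:=\hat x-x$ at least $|y_{\rm block}|_2$ in absolute value. Therefore

$$2C_0\kappa\ge\max_\sigma y\cdot\sigma\ge\sum_{\rm blocks}|y_{\rm block}|_2\ge\sqrt{B_j/N}\,|y|_1.$$

Let $\hat\psi$ be the sum of $N\hat x_c\varphi_{c,i}$ over $j$, $i$ and $c$, and put $\hat H:=P_n\hat\psi$. By orthogonality, $\|\hat\psi\|_2\le\tau(g)$, which bounds the variance. By (4.1), each pair $(j,i)$ contributes a bias $\lesssim|y|_1N^{-s}$. The omitted levels contribute $O(N_J^{-s})$. □

### 4.4 Proof of the upper bound

Suppose first that $s\le1/2$. We may assume $\eta\ge n^{-4}$, since raising $\eta$ to this value adds $o(n^{-1/2})$ to the bounds. Then $\kappa\asymp\ell^2\eta$. Put $\eta_1:=\ell\omega\asymp\ell^4\eta$.

Given $N_*\le n^2$, let $J$ be the largest level with $N_J\le N_*$, or $J:=j_0$ if there is no such level above $j_0$. In either case $N_J^{-s}\lesssim N_*^{-s}$. There are $O(\ell)$ levels. We use three schemes.

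*Plain scheme.* Take $m=0$ and $r=1$ at every level, and

$$N_*:=\min\{n^2,(n/\eta_1)^{1/(1+s)}\}.$$

This uses $O(\ell^2)$ calls, and $\sum_jE_j\lesssim\eta_1+\omega N_*/n\lesssim\eta_1+N_*^{-s}$.

*Diluted scheme, for $q<n^6$.* Levels with $N\le n$ are treated as in the plain scheme, and contribute $O(\eta_1)$ in total. At the other levels, take $r\asymp q/\ell^2$ and

$$N_*:=\min\{n^2,\ \eta_1^{-2},\ (n\sqrt r/\eta_1)^{1/(1+s)}\},\qquad m:=\lfloor\eta_1^2N_*N\rfloor\le N.$$

The first term of (4.4) is at most $2N_*^{-s}\sqrt{N/N_*}$, which sums geometrically. Because $s\le1/2$, the second term is at most

$$\ell^{-1}\sqrt{N/N_*}\,(N^{-s}+n^{-1/2})\le\ell^{-1}\big(N_*^{-s}+\sqrt{N/N_*}\,n^{-1/2}\big).$$

Thus $\sum_jE_j\lesssim\eta_1+N_*^{-s}+n^{-1/2}/\ell$.

*Hadamard scheme, for $q\ge n^6$.* Let $B$ be the largest power of two not exceeding $\log q/(6\ell)$, and take $N_*:=\min\{n^2,B/\eta_1^2\}$. This uses $o(q)$ calls. Each term in the last sum of Lemma 4.4, including the factor $\kappa$, is at most $\kappa+(\kappa/\eta_1)N_*^{-s}$. The total is $\lesssim\eta_1+N_*^{-s}$.

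For the plain scheme, $N_*^{-s}\lesssim n^{-2s}+(\eta_1/n)^{s/(1+s)}$. For whichever of the other two applies,

$$N_*^{-s}\lesssim n^{-2s}+\Big(\frac{\ell\eta_1}{n\sqrt q}\Big)^{\frac s{1+s}}+\Big(\frac{\ell\eta_1^2}{\log q}\Big)^s.$$

Choose the scheme with the smaller bound. Since $n^{-2s}=o(n^{-1/2})$, we obtain an estimator $\hat H(g)$ that uses an arbitrarily small fixed fraction of the $q$ calls and satisfies

$$\|\hat H(g)-D\theta_g[h]\|_{\rm rms}\lesssim\frac{\tau(g)}{\sqrt n}+\ell^5(\eta+\rho)+o(n^{-1/2}).\tag{4.5}$$

If $s>1/2$, take $\hat H:=0$. Its error is $O(N_{\rm lo}^{-s})=o(n^{-1/2})$.

Now define $\hat\theta_1:=\mathcal J[\tilde\theta+\hat H]$, which involves a bounded number of base points. Apply (4.5) conditionally on the first sample. For admissible $\hat g$, (2.2) gives $\tau(\hat g)\le\tau(f)+2L^2\|\hat g-f\|_2$, and $\|\hat g-f\|_2\to0$ in mean square. With Lemma 4.1 and (4.2), this yields

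$$\big\|\hat\theta_1-\theta(f)-(P_n-P)\psi_f\big\|_{\rm rms}\lesssim\ell^5(\eta+\rho)+n^{-1/2}\big(\tau(f)+o(1)\big),$$

where $P_n$ refers to the first sample. For $s>1/2$, the first term on the right is just $\eta$.

Exchange the two samples and average the two estimators. The linear term becomes the one for the pooled sample. A general sample size is reduced to this case by discarding fewer than $2\,p!$ observations, which changes the linear term by $O(1/n)$.

The bound (3.1) follows from $\tau(f)\le\|\psi_f\|_2\le L$. For fixed $\theta$, the set $\{\psi_f:f\in\mathcal F\}$ is precompact in $L^2$ by (2.2). Hence $\tau(f)\to0$ uniformly, which proves (3.2). □

Errors that are independent across calls produce no exponential regime.

**Corollary 4.5 [simulation noise].** *Replace Assumption 2.1(iii) by an oracle that returns $\theta(g)$ plus an independent Gaussian error of mean zero and variance $\eta^2\le1$ at each call. For large $n$ and $q\ge\ell^3$, the minimax error is, up to logarithmic factors,*

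$$n^{-1/2}+\eta/\sqrt q+\big(\eta/(n\sqrt q)\big)^{s/(1+s)}.$$

*Proof.* The plain scheme and $\mathcal J$ are linear in $O(\ell^2)$ answers, and their analysis needs only a root mean square bound on the error of each answer. Averaging repeated calls provides accuracy $O(\ell\eta/\sqrt q)$. This gives the upper bound.

For the lower bound, the proof of Lemma 3.3(a) applies, because Gaussian noise also satisfies (A.3). The term $\eta/\sqrt q$ comes from constant functionals, and the term $n^{-1/2}$ is as before. □

Suppose a call based on $S$ simulation draws has variance $1/S$, and $1/4<s<1/2$. In this noise model, the root-$n$ rate costs about $n^{1/s-1}$ draws in total.

**Limitations and future work** The lower bounds are worst cases over $\Theta$, and they use rough IFs. Suppose it is known that $\|\psi_f-\Pi_j\psi_f\|_2\lesssim N_j^{-t}$ with $s+t>1/2$. Take $\alpha$ close to $1$. Then $\theta(f_{\rm lo})-\theta(f)=o(n^{-1/2})$, and Lemma 4.1 with $h=0$ shows that $\mathcal J[\tilde\theta]$ is efficient whenever $\eta=o(n^{-1/2})$. We do not treat intermediate smoothness of the IF, or $\beta\le d/4$.

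Our procedures use $\beta$, $L$ and $\eta$, and arithmetic outside the oracle is taken to be exact. The logarithmic factors are not optimized.

## A Hidden signs

### A.1 Proof of Lemma 3.3

For every density $g$, bounded or not,

$$\theta_\sigma(g)=\sum_c\sigma_cg_c,\qquad g_c:=\int\chi_c\frac g{1+g},\qquad|g_c|\le\frac1N.\tag{A.1}$$

The likelihood factorizes over the cubes. Given the sample, the $\sigma_c$ are therefore independent, with means

$$\mu_c=\tanh\sum_{a=1}^n\operatorname{artanh}\big(\delta\chi_c(X_a)\big),\qquad\sum_c|\mu_c|\le2n\delta.\tag{A.2}$$

The bound uses $\operatorname{artanh}x\le2x$ on $[0,1/2]$. The law of the sample does not depend on $\zeta$. We condition on the sample and on the seed throughout.

**Case (b).** Use the oracle $\tilde\theta:=\theta\,\mathbb 1\{|\theta|>\eta\}$. Let $g^1,\dots,g^q$ be the calls that the procedure would make if every answer were zero. Under our conditioning, these are fixed densities.

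By (A.1) and (A.2), the mean of $\theta_\sigma(g^t)$ is at most $2n\delta/N\le\eta/2$ in absolute value. Hoeffding's inequality gives

$$\Pr\Big(\max_t|\theta_\sigma(g^t)|>\eta\Big)\le2q\,e^{-N\eta^2/8}\le\frac14.$$

Outside this event, all answers are zero for both values of $\zeta$, so the output is the same for both. The error probability is at least $3/8$.

**Case (a).** Partition the densities into countably many Borel cells of $L^1$ diameter at most $\eta/2$, and choose a representative in each cell. On a cell, let $\tilde\theta$ equal the value of $\theta$ at the representative plus a noise variable. The noise variables are independent across cells, with density

$$\lambda(x):=\frac2\eta\cos^2\Big(\frac{\pi x}\eta\Big),\qquad|x|\le\eta/2.$$

Each $\theta_\sigma$ is $1$-Lipschitz in $L^1$, so every realization is a valid oracle. Since $\int((\sqrt\lambda)')^2=\pi^2/\eta^2$, the Hellinger affinity of two shifts satisfies

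$$\int\sqrt{\lambda(x)\lambda(x-y)}\,dx\ge1-\frac{\pi^2y^2}{2\eta^2}.\tag{A.3}$$

Under $\zeta=\pm1$, the vector $\zeta\sigma$ has independent coordinates with means $\pm\mu_c$. Couple the two versions $\sigma^+$ and $\sigma^-$ so that coordinate $c$ differs with probability $|\mu_c|$. By (A.2) and Markov's inequality, with probability at least $1/2$ they differ in at most $4n\delta$ places. In that case, (A.1) gives

$$|\theta_{\sigma^+}(g)-\theta_{\sigma^-}(g)|\le y:=8n\delta/N\qquad\text{for all densities }g.$$

Fix such a pair, and compare the two laws of the sequence of answers. Given the past, a call in a previously visited cell has the same answer under both laws. A call in a new cell gives two shifts of $\lambda$ at distance at most $y$.

Integrate the answers in reverse order and use (A.3). The affinity of the two laws is at least $1-q\pi^2y^2/(2\eta^2)$. Their total variation distance is therefore at most $\pi\sqrt q\,y/\eta$, which is at most $1/2$ by (a).

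Averaging over the coupling bounds the total variation distance by $3/4$. Every test of $\zeta$ then errs with probability at least $1/8$. □

### A.2 Proof of Proposition 2.3

Partition $[0,1]^d$ into $N\asymp\eta^{-2/(1+2t)}$ dyadic cubes. Take an orthonormal basis of the polynomials of degree less than $\gamma$ on the unit cube, containing the constant $1$. Copy each basis element to every cube, with signs given by a row of a Hadamard matrix of order $N$ whose first row is constant.

This produces a uniformly bounded orthonormal basis of the piecewise polynomials. Discard the constant function. The remaining $O(N)$ functions integrate to zero. Lemma 2.2 with $k=\lceil\log(1/\eta)\rceil$ gives an $L^2$ error

$$\lesssim\sqrt N\,\eta\log^2(1/\eta)+N^{-t},$$

which is the stated upper bound.

For the lower bound, consider $b\,\theta_\sigma$ with $b:=c_1N^{-t}$. Its IF at the uniform density is $b\chi_\sigma/4$, which has Hölder norm at most $1$ for a small constant $c_1\le1$. Apply Lemma 3.3(b) with $\delta=0$ and accuracy $\eta/b$. Its conditions hold for some $N\asymp(\log q/\eta^2)^{1/(1+2t)}$.

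With probability at least $3/4$, the output is the same for the two IFs $\pm b\chi_\sigma/4$. These are at $L^2$ distance $b\|\chi\|_2/2$, so the error is $\gtrsim N^{-t}$. □

## B Errors of the estimator

We use the Efron–Stein inequality in the following form. If $W$ is a function of independent variables and $W_a$ does not depend on the $a$th of them, then $\operatorname{Var}W\le\sum_aE(W-W_a)^2$.

### B.1 Proof of Lemma 4.1

Consider one group, of size $n':=n/i$. Let $\Pi(x,y)$ be the kernel of $\Pi_{j_0}$, and write

$$\xi:=\hat g-f_{\rm lo}=\frac1{n'}\sum_{a=1}^{n'}U_a,\qquad U_a:=\Pi(\cdot,X_a)-f_{\rm lo}.$$

The $U_a$ are i.i.d. and centered, with $\|U_a\|_2^2+\|U_a\|_\infty\lesssim N_{\rm lo}$. Since $f\le2$,

$$E\langle\gamma,U_a\rangle^2\le2\|\gamma\|_2^2\qquad\text{for all }\gamma\in L^2.\tag{B.1}$$

Apply Bernstein's inequality to the $O(N_{\rm lo})$ polynomial coefficients of $\xi$. For every fixed $k$, it gives $E\|\xi\|_\infty^k\lesssim\epsilon_n^k$, where $\epsilon_n^2:=N_{\rm lo}\ell/n$. It also shows that the probability that $\hat g$ is inadmissible is smaller than any power of $n$.

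We have $D^kF=D^k\theta+D^{k+1}\theta[h,\cdot]$. For $2\le k\le p+1$, these forms satisfy (2.1) with other constants. Put $G_k:=D^kF(f_{\rm lo})$. By Taylor's formula, the term of $\mathcal J[F]$ for this group equals

$$F(f_{\rm lo})+\sum_{k=1}^p\frac1{k!}G_k[\xi,\dots,\xi]$$

up to an error of root mean square size $O(\epsilon_n^{p+1})+o(n^{-1/2})=o(n^{-1/2})$. The inadmissible event is negligible because the Taylor polynomial is bounded by a power of $n$.

**Linear term.** We have $G_1=\langle\gamma,\cdot\rangle$ with $\|\gamma-\psi_f\|_2\lesssim N_{\rm lo}^{-s}$, by (2.1) and (2.2). The weights $(-1)^{i-1}\binom pi$ sum to one, so the linear terms add up to $(P_n-P)\Pi_{j_0}\gamma$. This differs from $(P_n-P)\psi_f$ by $O(n^{-1/2}(\tau(f)+N_{\rm lo}^{-s}))$ in root mean square.

**Means of the higher terms.** For $k\ge2$, expand $EG_k[\xi,\dots,\xi]$ according to which indices $a$ coincide. A pattern in which some index appears exactly once has mean zero. A pattern with $b$ distinct indices, where $1\le b\le k/2$, has coefficient

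$$\frac{n'(n'-1)\cdots(n'-b+1)}{(n')^k}.$$

Hence the mean is a polynomial in $1/n'=i/n$ of degree at most $k-1$, with no constant term. The weights annihilate $i,i^2,\dots,i^{p-1}$, so these means cancel exactly in $\mathcal J[F]$.

**Variances of the higher terms.** Put $\xi_-:=\xi-U_1/n'$, and expand $G_k[\xi,\dots,\xi]-G_k[\xi_-,\dots,\xi_-]$ in powers of $U_1/n'$.

By (2.1) and (B.1), the term linear in $U_1$ has second moment $\lesssim\epsilon_n^2/n^2$. Each remaining term is bounded by a constant times

$$\frac{\|U_1\|_2^2}{n^2}\,(1+\|\xi_-\|_\infty)^{k-2},$$

so it has second moment $\lesssim N_{\rm lo}^2/n^4$. The Efron–Stein inequality gives a variance $\lesssim\epsilon_n^2/n+N_{\rm lo}^2/n^3=o(1/n)$.

The number of groups is bounded, which completes the proof. □

### B.2 Proof of Lemma 4.3

At level $j$, put $A_j:=KC_0N$ and

$$e(u):=\big(\partial(g,u)-\langle\psi_g,u\rangle\big)\,\mathbb 1\{\|u\|_\infty\le\Lambda\}.$$

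As a function of the labels, $e$ is symmetric and odd. By Lemma 2.2, it is bounded by $\kappa\Lambda$. Each repetition returns

$$\sum_{a=1}^n\langle\psi_g,v(Z_a)\rangle+\sum_{a=1}^m\langle\psi_g,v(Y_a)\rangle+e(u)-\langle\psi_g,u\rangle\mathbb 1\{\|u\|_\infty>\Lambda\}.$$

We treat the four terms in turn, each multiplied by $A_j/n$ and averaged over the repetitions.

**Observed labels.** Summed over levels, the first term is an average of $n$ independent copies of

$$W:=\sum_jA_j\langle\psi_g,v(Z^{(j)})\rangle,$$

where $Z^{(j)}$ is the label of $X$ at level $j$. By construction, $E[W\mid X]=\sum_jQ_j\psi_g(X)$. Therefore

$$EW=\langle\psi_g,\Pi_Jf-f_{\rm lo}\rangle=D\theta_g[h]+O(N_J^{-s}).$$

Each pair $(c,i)$ has probability at most $2/(KN)$. By (4.1),

$$E\big(A_j\langle\psi_g,v(Z^{(j)})\rangle\big)^2\le2KC_0^2\|Q_j\psi_g\|_2^2.\tag{B.2}$$

The labels at different levels are conditionally independent given $X$. Thus $\operatorname{Var}W\lesssim\sum_j\|Q_j\psi_g\|_2^2\le\tau(g)^2$.

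**Synthetic labels.** The summands are independent and centered, and they also satisfy (B.2). Their contribution at level $j$ has root mean square size $\lesssim\sqrt m/(n\sqrt r)$. It vanishes when $m=0$.

**Oracle error.** We always have $(A_j/n)|e|\lesssim\omega\max(1,N/n)$. This proves the bound for $m=0$ and $r=1$.

Now let $N>n$, so that $|e|\lesssim\omega$. Given the $Z_a$, the repetitions are independent. Their average therefore differs from its conditional mean by $O(\omega/\sqrt r)$ in root mean square.

The $\nu$-density of an observed label is

$$\pi(c,i,\varepsilon)=NP(c)+\varepsilon N\langle\varphi_{c,i},f\rangle/C_0.$$

It is at most $4$, and its odd part is $O(N^{-s})$ by (4.1). Lemma 4.2 bounds the conditional mean, in root mean square, by a constant times $\omega(nN^{-s}+\sqrt n)/\sqrt{m+1}$. Multiplying both bounds by $A_j/n$ gives the terms of (4.4) that involve $\omega$.

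**Truncation.** The number of labels in a given cube is a sum of independent Bernoulli variables. Its mean is at most $(2n+m)/N\le3\max(1,n/N)$. Chernoff's bound and a union bound over at most $n^2$ cubes give $\Pr(\|u\|_\infty>\Lambda)\le n^{-25}$.

Since $(A_j/n)|\langle\psi_g,u\rangle|\lesssim n^3$, the fourth term contributes $O(1/n)$ over all levels. The triangle inequality completes the proof. □
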